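# THE STEPSIZES FOR WHICH THE ALTERNATING CQ ALGORITHM CONVERGES STRONGLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a consistent split equality problem $x\in C$, $y\in Q$, $Ax=By$ in separable Hilbert spaces, we study the set of constant stepsizes for which the alternating CQ algorithm converges strongly from every starting point. This set is always a $G_\delta$. Fix $A$ and $B$ of rank at least two, and suppose that the space $\{(x,y):Ax=By\}$ is infinite-dimensional and that $\|Ax\|$ is not constant on its unit sphere. We prove that every $G_\delta$ subset of the usual stepsize interval then occurs for some $C$ and $Q$. One can prescribe at the same time whether the self-adaptive algorithm of Dong and He converges strongly from every starting point. If $\operatorname{ran}A+\operatorname{ran}B$ is closed and either condition on that space fails, the stepsize has no influence on strong convergence.

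**Key Words and Phrases:** Split equality problem, alternating CQ algorithm, self-adaptive projection algorithm, strong convergence, $G_\delta$ set.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 90C25.

## 1. Introduction

The split equality problem (SEP) was posed by Moudafi [13]. Its data are real Hilbert spaces $H_1,H_2,H_3$, closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. One looks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem [7]. We always assume that (1.1) has a solution and that $A$, $B$ are not both zero. Write
$$Z=H_1\times H_2,\qquad \Omega=C\times Q,\qquad L(x,y)=Ax-By,\qquad V=\ker L.$$

With a constant stepsize, the alternating CQ algorithm of [13] reads
$$\begin{cases}x_{k+1}=P_C(x_k-\tau A^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\tau B^*(Ax_{k+1}-By_k)),\end{cases}\qquad 0<\tau<\bar\tau:=\frac1{\max\{\|A\|^2,\|B\|^2\}}. \tag{1.2}$$
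Its simultaneous counterpart, due to Byrne and Moudafi [6], is
$$z_{k+1}=P_\Omega(z_k-\gamma_kL^*Lz_k),\qquad 0<\inf_k\gamma_k\le\sup_k\gamma_k<\frac2{\|A\|^2+\|B\|^2}. \tag{1.3}$$
To dispense with operator norms, Dong and He [8, Algorithm 3.1] proposed the self-adaptive algorithm
$$u_k=P_\Omega(z_k-t_kL^*Lz_k),\qquad z_{k+1}=P_\Omega(z_k-t_kL^*Lu_k). \tag{1.4}$$
Here $\gamma>0$ and $\rho,\mu\in(0,1)$ are given, and $t_k$ is the first of $\gamma,\gamma\rho,\gamma\rho^2,\dots$ for which $t_k\|L^*L(z_k-u_k)\|\le\mu\|z_k-u_k\|$.

All three algorithms converge weakly. Dong and He liken (1.2) and (1.3) to the Gauss–Seidel and Jacobi iterations, and offer (1.4) as a way of not having to choose a stepsize. We ask whether these choices matter for convergence in norm. Call an algorithm *strongly convergent* on a given problem if it converges in norm from every starting point, and put
$$\mathcal S(C,Q)=\{\tau\in(0,\bar\tau):\ \text{(1.2) is strongly convergent}\}.$$
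For given $A$ and $B$, which sets $\mathcal S(C,Q)$ are possible, and what do they say about (1.4)?

It is well known that projection methods can fail to converge in norm. Hundal [10] showed this for alternating projections; see also [12]. Related examples cover averaged projections and the proximal point method [2], the Douglas–Rachford algorithm [4, 5], and Cesàro means of alternating projections [3]. In the other direction, theorems on asymptotic equivalence transfer strong convergence between a semigroup and its discretizations [9, 14, 15]. We know of no published description of the set of strongly convergent stepsizes of (1.2).

Our answer is as follows. Suppose that $A$ and $B$ have rank at least two and that
$$\dim V=\infty\quad\text{and}\quad (x,y)\mapsto\|Ax\|\ \text{ is not constant on the unit sphere of }V. \tag{1.5}$$
Then every $G_\delta$ subset of $(0,\bar\tau)$ equals $\mathcal S(C,Q)$ for some $C$ and $Q$, and strong convergence of (1.4) can be prescribed independently (Theorem 4.1). In separable spaces no other sets occur (Theorem 3.1). For instance, there is a problem with $H_3=\mathbb R^2$ on which (1.2) is strongly convergent precisely for the irrational stepsizes. On the other hand, if $L$ has closed range and (1.5) fails, or if $H_3=\mathbb R$, then neither the choice among (1.2)–(1.4) nor their parameters affect strong convergence (Theorem 3.2).

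Section 2 collects tools for Fejér monotone sequences. Section 3 shows that the stepsize in (1.2) acts through a change of inner product. Section 4 contains the main construction.

## 2. Preliminaries

For a nonempty closed convex set $K$, we write $P_K$, $d_K$ and $N_K$ for its projection, distance function and normal cone. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on the points involved. We often use
$$\|z^+-w\|^2-\|z-w\|^2=-\|z-z^+\|^2+2\langle z-z^+,w-z^+\rangle \tag{2.1}$$
and the inequality
$$\langle\nu,w-z^+\rangle\le\|\nu\|\,d_K(w)\qquad(z^+\in K,\ \nu\in N_K(z^+)). \tag{2.2}$$

A *residual* on a Hilbert space $X$ is a convex Lipschitz function $\varphi:X\to[0,\infty)$ whose zero set $\Gamma$ is nonempty. For $\kappa\in(0,1]$, we call $(z_k)$ a *$\kappa$-sequence* if $\varphi(z_k)\to0$ and
$$\|z_{k+1}-w\|\le\|z_k-w\|\quad\text{whenever}\quad\varphi(w)\le\kappa\varphi(z_k).$$
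Such a sequence is Fejér monotone with respect to $\Gamma$, so $\|z_l-z_k\|\le2d_\Gamma(z_k)$ for $l\ge k$. Hence it converges strongly if and only if $\inf_kd_\Gamma(z_k)=0$; compare [1].

We say that $(X,\varphi)$ has *property (SC)* if all $\kappa$-sequences, for all $\kappa$, converge strongly. This property is unchanged when $\varphi$ is replaced by a *comparable* residual $\psi$, meaning that $\varphi\lesssim\psi\lesssim\varphi$.

The three lemmas below are auxiliary. The first is in the spirit of the almost-orbit arguments of [9, 14, 15].

**Lemma 2.1.** *Suppose that, for some $\kappa'\in(0,1]$, the starting points of strongly convergent $\kappa'$-sequences are dense in $X$. Then $(X,\varphi)$ has (SC).*

*Proof.* Let $(z_k)$ be a $\kappa$-sequence. Fix $z^*\in\Gamma$ and put $D_k=\|z_k-z^*\|^2$ and $\lambda=\kappa\kappa'$. The function $\ell_k(w)=\|z_{k+1}-w\|^2-\|z_k-w\|^2$ is affine. If $\kappa'\varphi(w)\le\varphi(z_k)$, then convexity gives $\varphi(\lambda w+(1-\lambda)z^*)\le\kappa\varphi(z_k)$. Thus $\lambda\ell_k(w)+(1-\lambda)\ell_k(z^*)\le0$, and so
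$$\ell_k(w)\le(D_k-D_{k+1})/\lambda. \tag{2.3}$$

Given $\varepsilon>0$, choose $m$ with $D_m-\lim_kD_k\le\lambda\varepsilon^2$. Choose a strongly convergent $\kappa'$-sequence $(\zeta_i)$ with $\|\zeta_0-z_m\|\le\varepsilon$. Starting at $(k,i)=(m,0)$, move to $(k,i+1)$ if $\varphi(z_k)\le\kappa'\varphi(\zeta_i)$, and to $(k+1,i)$ otherwise. Moves of the first kind do not increase $\|z_k-\zeta_i\|$, and (2.3) applies to moves of the second kind. Hence $\|z_k-\zeta_i\|^2\le2\varepsilon^2$ at every visited pair.

If $i\to\infty$, then $d_\Gamma(\zeta_i)\to0$. If $i$ is eventually constant, then $\kappa'\varphi(\zeta_i)<\varphi(z_k)\to0$, so $\zeta_i\in\Gamma$. In both cases $\inf_kd_\Gamma(z_k)\le2\varepsilon$. □

**Lemma 2.2.** *Let $Y\subset X$ be a closed subspace with $d_Y\lesssim\varphi$. Then $(X,\varphi)$ has (SC) if and only if $(Y,\varphi|_Y)$ has (SC).*

*Proof.* Since $\varphi$ is Lipschitz, it is comparable to $\psi(z)=\max\{\varphi(P_Yz),d_Y(z)\}$. By Pythagoras' theorem, a $\kappa$-sequence for $(Y,\varphi|_Y)$ is also one for $(X,\psi)$. This proves necessity.

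Conversely, take $z_0\in X$ and let $z_{k+1}$ be the projection of $z_k$ onto $\{\psi\le2^{-k-1}\psi(z_0)\}$. This is a $\frac12$-sequence for $\psi$. Each of these sets is the product of a level set of $\varphi|_Y$ and a ball in $Y^\perp$. Therefore $(P_Yz_k)$ is a $\frac12$-sequence for $\varphi|_Y$ and converges strongly, while $d_Y(z_k)\to0$. Now apply Lemma 2.1. □

**Lemma 2.3.** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $X$ with intersection $\{0\}$, and put*
$$\psi(z)=\sup_{i\ge1}2^{-i^2}d_{K_i}(z). \tag{2.4}$$
*Then $(X,\psi)$ has (SC) if and only if $P_{K_n}\cdots P_{K_1}z\to0$ for every $z\in X$.*

*Proof.* The function $\psi$ is a $1$-Lipschitz residual vanishing only at $0$. The supremum is attained because $d_{K_i}(z)\le\|z\|$. Put $K_0=X$ and $T_n=P_{K_n}\cdots P_{K_1}$.

Let $z_0\in K_m$ and $i_0=m$. Given $z_k\in K_{i_k}$, choose $i_{k+1}>i_k$ attaining the supremum at $z_k$, and let $z_{k+1}$ be the projection of $z_k$ onto $K_{i_{k+1}}$. If $\psi(w)\le\frac12\psi(z_k)$, then $d_{K_{i_{k+1}}}(w)\le\frac12\|z_k-z_{k+1}\|$. Also $\psi(z_k)\le2^{-i_k^2}\|z_0\|$. By (2.1) and (2.2), $(z_k)$ is a $\frac12$-sequence.

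For $i_k<i<i_{k+1}$, maximality gives $d_{K_i}(z_k)\le4^{-i}\|z_0\|$. Inserting these omitted projections and using nonexpansiveness, we obtain
$$\|z_k-T_{i_k}z_0\|\le\sum_{i>m}4^{-i}\|z_0\|\le4^{-m}\|z_0\|. \tag{2.5}$$

Suppose that $T_n\to0$ pointwise. Applied to the tail starting at $z_l$, (2.5) gives $\limsup_k\|z_k\|\le4^{-i_l}\|z_0\|$ for every $l$. Thus $z_k\to0$, and Lemma 2.1 gives (SC). Conversely, assume (SC) and take $z_0=T_mz$. Then (2.5) gives $\lim_n\|T_nz\|\le4^{-m}\|z\|$ for every $m$. □

Passing to an equivalent inner product changes (2.4) into a comparable residual. We may therefore keep $\psi$ fixed when we apply Lemma 2.3 in different inner products.

## 3. A criterion for strong convergence

From now on $\varphi(z)=d_\Omega(z)+\|Lz\|$, so that $\Gamma$ is the solution set of (1.1). For $0\le\tau<\bar\tau$, let $Z_\tau$ be $Z$ with the equivalent Hilbert norm
$$\|(x,y)\|_\tau^2=\|x\|^2+\|y\|^2-\tau\|Ax\|^2.$$
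This quadratic form comes from Moudafi's proof of weak convergence [13].

**Lemma 3.1.** *Algorithm (1.2) with stepsize $\tau$ generates $\kappa$-sequences in $(Z_\tau,\varphi)$. Algorithms (1.3) and (1.4) generate $\kappa$-sequences in $(Z_0,\varphi)$. In each case $\kappa$ does not depend on the starting point.*

*Proof.* Put $\tau=0$ for (1.3) and (1.4), and let $W=\operatorname{diag}(I-\tau A^*A,I)$. For one step $z\mapsto z^+\in\Omega$ we shall find $\nu\in N_\Omega(z^+)$, $r\in H_3$ and $\Delta\ge0$ such that
$$\begin{gathered}W(z-z^+)=\nu+L^*r,\qquad \|z-z^+\|_\tau^2+2\langle r,Lz^+\rangle\ge\Delta^2,\\ \|z-z^+\|+\|r\|+\|Lz\|\lesssim\Delta.\end{gathered} \tag{3.1}$$
These relations imply $\|\nu\|\lesssim\Delta$ and $\varphi(z)\lesssim\Delta$. By (2.1) in $Z_\tau$ and (2.2), there is a constant $M$ such that, for all $w$,
$$\|z^+-w\|_\tau^2-\|z-w\|_\tau^2\le-\Delta^2+2\|\nu\|d_\Omega(w)+2\|r\|\|Lw\|\le-\Delta^2+M\Delta\varphi(w).$$
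The right side is nonpositive if $\varphi(w)\le\kappa\varphi(z)$ with $\kappa$ small enough. Taking $w\in\Gamma$ shows that the numbers $\Delta^2$ are summable along the iteration, so $\varphi(z_k)\to0$. It remains to verify (3.1).

For (1.2), put $p=Ax^+-By$ and $r=\tau p$. The two projection formulas give the first relation in (3.1). Since $Lz^+=p+B(y-y^+)$, the second holds with
$$\Delta^2=(1-\tau\|A\|^2)\|x-x^+\|^2+(1-\tau\|B\|^2)\|y-y^+\|^2+\tau\|p\|^2.$$
The third follows from $Lz=p+A(x-x^+)$.

For (1.3), take $r=\gamma_kLz$ and
$$\Delta^2=\big(1-\|L\|\sqrt{\gamma_k/2}\big)\big(\|z-z^+\|^2+2\gamma_k\|Lz\|^2\big).$$
The first factor is bounded away from zero because $\|L\|^2\le\|A\|^2+\|B\|^2$.

For (1.4), write $t=t_k$ and $u=u_k$, and take $r=tLu$. The search gives $\min\{\gamma,\mu\rho/\|L\|^2\}\le t\le\gamma$. Since $\langle z-tL^*Lz-u,z^+-u\rangle\le0$,
$$\begin{aligned}\|z-z^+\|^2+2t\langle Lu,Lz^+\rangle&\ge\|z-u\|^2+\|z^+-u\|^2+2t\|Lu\|^2-2t\langle L^*L(z-u),z^+-u\rangle\\&\ge(1-\mu)\big(\|z-u\|^2+\|z^+-u\|^2\big)+2t\|Lu\|^2.\end{aligned}$$
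The last expression serves as $\Delta^2$. □

**Theorem 3.1.**

(i) *A stepsize $\tau\in(0,\bar\tau)$ belongs to $\mathcal S(C,Q)$ if and only if $(Z_\tau,\varphi)$ has (SC).*

(ii) *Each of (1.3) and (1.4), with any admissible parameters, is strongly convergent if and only if $(Z_0,\varphi)$ has (SC).*

(iii) *If $H_1$ and $H_2$ are separable, then $\mathcal S(C,Q)$ is a $G_\delta$ set.*

*Proof.* Parts (i) and (ii) follow from Lemmas 2.1 and 3.1. For (iii), let $(\zeta_m)$ be dense in $Z$ and let $F_\tau$ denote one step of (1.2). The same lemmas give
$$\mathcal S(C,Q)=\bigcap_{m,n\ge1}\ \bigcup_{k\ge1}\{\tau\in(0,\bar\tau):d_\Gamma(F_\tau^k\zeta_m)<1/n\}.$$
Each set in braces is open, since $F_\tau^k\zeta_m$ is continuous in $\tau$. □

**Theorem 3.2.** *Suppose that $L$ has closed range and (1.5) fails, or that $H_3=\mathbb R$. Then $\mathcal S(C,Q)=(0,\bar\tau)$ if (1.4) is strongly convergent, and $\mathcal S(C,Q)=\emptyset$ otherwise.*

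*Proof.* We show that (SC) for $(Z_\tau,\varphi)$ does not depend on $\tau\in[0,\bar\tau)$.

If $L$ has closed range, then $d_V\lesssim\varphi$, and Lemma 2.2 lets us work in $V$. If $\dim V<\infty$, every $\kappa$-sequence in $V$ has a cluster point in $\Gamma$ and hence converges. If $\|Ax\|$ is constant on the unit sphere of $V$, the norms $\|\cdot\|_\tau$ are proportional on $V$.

Now let $H_3=\mathbb R$, and translate so that $0\in\Gamma$. Suppose first that $L$ takes both signs on $\Omega$, and fix one point of each sign. A suitable convex combination of $P_\Omega z$ with one of these points lies in $\Gamma$. This gives $d_\Gamma\lesssim\varphi$ on bounded sets, so (SC) holds for all $\tau$.

Otherwise $L$ has one sign on $\Omega$. If $(x,y)\in\Omega$, then also $(x,0),(0,y)\in\Omega$, and therefore $|Ax|+|By|=|L(x,y)|$. It follows that $d_Y\lesssim\varphi$ on $Z$ for $Y=\ker A\times\ker B$. All the norms coincide on $Y$, and Lemma 2.2 applies. □

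## 4. A problem with prescribed strongly convergent stepsizes

Under (1.5), the norms $\|\cdot\|_\tau$ on $V$ may differ in just one direction $f$. A weakly null sequence has vanishing components in that direction, so $\tau$ has to be detected through arbitrarily small motions along $f$. We do this with $n$ small loops of size $n^{-1/2}$, whose effects add up to a rotation through an angle depending on $\tau$.

Two ideas are borrowed. Carrying a vector through successive coordinate planes with little loss of norm is due to Hundal [10]. Obtaining a net motion from many small loops is familiar in nonholonomic control; see, for example, [11].

Let $J=[-\frac12,1]$. In a Euclidean space with a distinguished unit vector $f$, put
$$|\xi|_\sigma^2=\|\xi\|^2+\sigma\langle\xi,f\rangle^2\qquad(\sigma\in J).$$
A *chain* is a finite decreasing sequence of closed convex sets. The *path* of a point is obtained by projecting successively onto these sets. We call a function $q$ on $J$ *admissible* if
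$$q(\sigma)=\theta_0+\int_0^1\frac{\sigma\,a(s)}{1+\sigma s}\,ds,\qquad a\in C[0,1],\quad \|a\|_\infty\le\tfrac14,\quad|\theta_0|\le\tfrac14. \tag{4.1}$$
Since $|\sigma/(1+\sigma s)|\le1$ on $J\times[0,1]$, we have $|q|\le\frac12$.

**Lemma 4.1.** *For every $G_\delta$ set $G\subset J$ there are admissible functions $q_1,q_2,\dots$ such that $\sum_gq_g(\sigma)^2=\infty$ exactly when $\sigma\in G$.*

*Proof.* Without the bounds on $a$ and $\theta_0$, the functions (4.1) form a linear subspace $\mathcal Q$ of $C(J)$. Its closure contains $1$ and every function $\sigma/(1+\sigma s)$ with $s\in[0,1]$. Repeated differentiation in $s$ at $s=0$ shows that it contains all powers of $\sigma$. So $\mathcal Q$ is dense.

Write $G=\bigcap_iU_i$ with $U_i$ decreasing and open in $J$. The indicator of each $U_i$ is a countable sum of nonnegative continuous functions. Hence $\sum_i1_{U_i}=\sum_m\chi_m^2$ for some $\chi_m\in C(J)$, and this sum is infinite exactly on $G$. Choose $h_m\in\mathcal Q$ with $\|h_m-\chi_m\|_\infty\le2^{-m}$, and an integer $n_m$ such that $h_m/\sqrt{n_m}$ is admissible. List this function $n_m$ times, for $m=1,2,\dots$. The resulting sequence satisfies $\sum_gq_g^2=\sum_mh_m^2$, which is infinite exactly on $G$. □

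**Lemma 4.2.** *Let $q$ be admissible and $\varepsilon>0$. There are a Euclidean space $X$, orthonormal vectors $f,u,u'\in X$, and a chain of cones contained in $\{\langle\cdot,u\rangle\ge0\}$ and ending with $\mathbb R_+u'$, with the following property. For every $\sigma\in J$, the path of $u$ in the norm $|\cdot|_\sigma$ stays in $\{|\langle\cdot,f\rangle|\le\varepsilon\}$ and ends within $\varepsilon$ of $(\cos q(\sigma))u'$.*

*Proof.* Let $n$ be large. All constants in $O(\cdot)$ below are absolute.

*Step 1: the cones.* Let $X=\mathbb R^{4n+2}$, with orthonormal basis $(p_j)$ and coordinates $\xi_j$. Put $s_m=1-m/n$. Set $v_{4m+1}=v_{4m+2}=0$ for $0\le m\le n$. For $0\le m<n$, choose real numbers satisfying
$$v_{4m+3}^2+v_{4m+4}^2=\frac1n,\qquad v_{4m+3}v_{4m+4}=\frac{a(s_m)}n.$$
The vectors
$$f=\sum_jv_jp_j,\qquad u=\frac{p_1+p_2}{\sqrt2},\qquad u'=\cos(\tfrac\pi4-\theta_0)p_{4n+1}+\sin(\tfrac\pi4-\theta_0)p_{4n+2}$$
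are orthonormal.

Let $X_j=\operatorname{span}\{p_i:i\ge j\}$, and let $D(\theta)\subset\mathbb R^2$ be the closed sector with polar angles in $[\theta,\pi/2]$. For $1\le j\le4n$, *stage $j$* consists of the cones
$$K_j(\theta)=\{\xi\in X_j:\ \xi_{j+1}\ge0,\ (\xi_j,\xi_{j+2})\in D(\theta)\},$$
where $\theta$ runs through $n^2+1$ equally spaced values from $-\pi/4$ to $\pi/2$. The last cone of stage $j$ is $\{\xi\in X_{j+1}:\xi_{j+1},\xi_{j+2}\ge0\}$. Thus the stages, followed by $\mathbb R_+u'$, form a chain contained in $\{\langle\cdot,u\rangle\ge0\}$.

*Step 2: one stage.* Let $f_j=\sum_{i\ge j}v_ip_i$ and $\sigma_j=\sigma/(1+\sigma\|f_j\|^2)$. For $c\in X_j$, the functional $\langle c,\cdot\rangle$ on $(X_j,|\cdot|_\sigma)$ is represented by
$$R_jc=c-\sigma_j\langle c,f\rangle f_j,\qquad\text{and}\qquad|R_jc|_\sigma^2=\|c\|^2-\sigma_j\langle c,f\rangle^2. \tag{4.2}$$
Suppose that stage $j$ starts at
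$$\xi^{(j)}=R_j(c_jp_j+c_{j+1}p_{j+1}),\qquad c_j,c_{j+1}\ge\tfrac14,\quad|\xi^{(j)}|_\sigma\le1.$$

Omit the constraint $\xi_{j+1}\ge0$ for the moment. The remaining constraints in $X_j$ involve only $\xi_j$ and $\xi_{j+2}$, so each projection adds a combination of $R_jp_j$ and $R_jp_{j+2}$. Every point of the path therefore has the form
$$\xi=R_jc,\qquad c=\alpha p_j+c_{j+1}p_{j+1}+\beta p_{j+2}.$$
Here $\|c\|=O(1)$, because $|\xi|_\sigma\le1$ and $\|R_j^{-1}\|\le2$. Since $|v_i|\le n^{-1/2}$ for all $i$, (4.2) gives
$$\langle\xi,f\rangle=O(n^{-1/2}),\qquad\xi_i=\langle c,p_i\rangle+O(n^{-1})\quad\text{for all }i. \tag{4.3}$$
In particular $\xi_{j+1}>0$, so restoring the omitted constraint does not change the path. Also $\xi^{(j)}\in K_j(-\pi/4)$.

A rotation in the $(p_j,p_{j+2})$-plane shows that each step of this stage has length $O(n^{-2})$. Projection onto a convex cone decreases the squared norm by exactly the squared length of the step. The stage therefore ends at a point $\xi^{(j+1)}$ with
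$$|\xi^{(j+1)}|_\sigma^2=|\xi^{(j)}|_\sigma^2+O(n^{-2}). \tag{4.4}$$
This point lies in $X_{j+1}$ and represents there the restriction of $\langle c,\cdot\rangle$. Hence
$$\xi^{(j+1)}=R_{j+1}(c_{j+1}p_{j+1}+c_{j+2}p_{j+2}),$$
where $c_{j+2}$ is the final value of $\beta$. Its coordinate $\xi_{j+2}$ is nonnegative, so $c_{j+2}\ge-O(n^{-1})$ by (4.3).

Put $E_j=\sigma_j(v_jc_j+v_{j+1}c_{j+1})^2=O(n^{-1})$. From (4.2) and (4.4),
$$c_{j+2}^2-c_j^2=E_{j+1}-E_j+O(n^{-2}),\qquad\text{and so}\qquad c_{j+2}=c_j+O(n^{-1}). \tag{4.5}$$

*Step 3: four stages.* Let $j=4m+1$. Since $v_j=v_{j+1}=0$, we can write
$$\xi^{(j)}=c_jp_j+c_{j+1}p_{j+1},\qquad(c_j,c_{j+1})=r_m(\cos\vartheta_m,\sin\vartheta_m).$$
Initially $r_0=1$ and $\vartheta_0=\pi/4$. Assume that $m<n$ and
$$\tfrac9{10}\le r_m\le1,\qquad|\vartheta_m-\tfrac\pi4|\le\tfrac13. \tag{4.6}$$
Then $c_j,c_{j+1}>\frac13$, so by (4.5) Step 2 applies to the next four stages. Put $\omega_m=\sigma/(1+\sigma s_m)$. We have $E_j=0$ and, up to $O(n^{-2})$,
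$$E_{j+1}=\omega_m(v_{j+2}c_j)^2,\quad E_{j+2}=\omega_m(v_{j+2}c_j+v_{j+3}c_{j+1})^2,\quad E_{j+3}=\omega_m(v_{j+3}c_{j+1})^2.$$
Adding (4.5) for $j$ and $j+2$ gives
$$c_{j+4}^2-c_j^2=-\frac{2\omega_ma(s_m)}n\,c_jc_{j+1}+O(n^{-2}).$$
Together with (4.4), this yields
$$r_{m+1}=r_m+O(n^{-2}),\qquad\vartheta_{m+1}=\vartheta_m+\frac{\omega_ma(s_m)}n+O(n^{-2}).$$

The norm never increases and $|\omega_ma(s_m)|\le\frac14$. By induction, (4.6) holds for all $m\le n$ once $n$ is large. Passing to the limit in the Riemann sums, we get
$$r_n\to1,\qquad\vartheta_n\to\tfrac\pi4-\theta_0+q(\sigma)\qquad(n\to\infty),$$
uniformly on $J$. The last projection takes place in a plane orthogonal to $f$ and produces $r_n\cos(\vartheta_n-\frac\pi4+\theta_0)u'$. This and (4.3) prove the lemma. □

To use the same $f$ again, we must leave some room in that direction at the end of the chain.

**Lemma 4.3.** *Let $q$ be admissible, $\varepsilon>0$ and $R\ge1$. There are a Euclidean space $X$, orthonormal vectors $f,u,u'$, numbers $\varepsilon'\in(0,\varepsilon/2]$ and $\eta\in(0,\frac14]$, and a chain with the following properties.*

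(i) *It is contained in $\{\langle\cdot,u\rangle\ge0,\ |\langle\cdot,f\rangle|\le\varepsilon\}$ and ends with $\mathbb R_+u'+[-\varepsilon',\varepsilon']f$.*

(ii) *Let $\sigma\in J$ and $\lambda\in[0,R]$. For any inner product whose Gram operator is within $\eta$ of $I+\sigma f\otimes f$, the path of $\lambda u$ ends within Euclidean distance $\varepsilon$ of $\lambda(\cos q(\sigma))u'$.*

*Proof.* Take the cones $K_i$ of Lemma 4.2 with accuracy $\varepsilon/(2R)$, and put
$$K_i^b=(K_i+[-b,b]f)\cap\{|\langle\cdot,f\rangle|\le\varepsilon\}\qquad(0\le b\le\varepsilon/2).$$
For $b=0$ and the norm $|\cdot|_\sigma$, the path of $\lambda u$ is $\lambda$ times the path in Lemma 4.2, because the added constraint is never violated. Its final error is at most $\varepsilon/2$.

The projection onto $K_i^b$ is jointly continuous in the point, the inner product and $b$, at $b=0$. Indeed, along a convergent sequence of these data the projections are bounded. Every cluster point lies in $K_i^0$, and it is the nearest point of that set because $K_i^0\subset K_i^b$. The chain is finite and $J\times[0,R]$ is compact. Hence (ii) holds for sufficiently small $b=\varepsilon'>0$ and $\eta>0$. □

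**Proposition 4.1.** *Let $G\subset J$ be a $G_\delta$ set. There are closed convex sets $K_1\supset K_2\supset\cdots$ in $\ell^2(\mathbb N_0)$ with intersection $\{0\}$, and numbers $\eta_j\in(0,\frac14]$, such that:*

(i) *each coordinate $\xi_j$ with $j\ge1$ vanishes identically on some $K_i$;*

(ii) *if $\sigma\in J$, $|\beta_j-1|\le\eta_j$, and projections are taken in the norm with square*
$$(1+\sigma)\xi_0^2+\sum_{j\ge1}\beta_j\xi_j^2,$$
*then $P_{K_n}\cdots P_{K_1}\xi\to0$ for every $\xi$ if and only if $\sigma\in G$.*

*Proof.* Take $(q_g)$ from Lemma 4.1 and put $\varepsilon_1=\frac12$. For $g=1,2,\dots$, apply Lemma 4.3 to $q_g$, $\varepsilon_g$ and $R=g$, and let $\varepsilon_{g+1}$ be the resulting $\varepsilon'$. Identify the $g$th space isometrically with
$$\operatorname{span}\{e_0,e_{j_g},e_{j_g+1},\dots,e_{j_{g+1}}\},\qquad1=j_1<j_2<\cdots,$$
so that $f=e_0$, $u=e_{j_g}$ and $u'=e_{j_{g+1}}$. Add $\overline{\operatorname{span}}\{e_j:j>j_{g+1}\}$ to each set of the $g$th chain. Its last set becomes
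$$\{\xi:\ |\xi_0|\le\varepsilon_{g+1},\ \ \xi_j=0\text{ for }1\le j<j_{g+1},\ \ \xi_{j_{g+1}}\ge0\},$$
which contains all the sets of the next chain. Concatenating the chains gives a decreasing sequence with intersection $\{0\}$ that satisfies (i). Let $\eta_j$ be the least $\eta$ among the at most two spaces that contain $e_j$.

Fix a norm as in (ii). Its weights lie in $[\frac12,2]$, so any product of the projections is $2$-Lipschitz in the usual norm and fixes $0$. Since the norm is diagonal, the first $g-1$ chains do not alter coordinates beyond $j_g$.

Let $\xi$ be supported in $\{0,\dots,j_m\}$, where $m\ge\max\{2,2\|\xi\|\}$. For $g\ge m$, the point reached after $g-1$ chains is $\lambda_ge_{j_g}+b_ge_0$, with $0\le\lambda_g\le2\|\xi\|\le g$ and $|b_g|\le\varepsilon_g$. Lemma 4.3 gives $|\lambda_{g+1}-\lambda_g\cos q_g(\sigma)|\le3\varepsilon_g$. Consequently,
$$\Big|\lambda_g-\lambda_m\prod_{l=m}^{g-1}\cos q_l(\sigma)\Big|\le3\sum_{l\ge m}\varepsilon_l\le6\cdot2^{-m}. \tag{4.7}$$

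If $\sigma\in G$, every tail product of the cosines is zero. Since $m$ can be taken arbitrarily large, (4.7) gives $\lambda_g\to0$. The weighted norms along the path are nonincreasing, so the whole path tends to $0$. By density, the same holds for every $\xi$.

If $\sigma\notin G$, the tail products tend to $1$. Take $\xi=e_{j_m}$ with $m$ large. This point belongs to all sets of the first $m-1$ chains, so $\lambda_m=1$. Then (4.7) gives $\inf_{g\ge m}\lambda_g>0$. □

**Theorem 4.1.** *Let $A$ and $B$ have rank at least two and satisfy (1.5). For every $G_\delta$ set $E\subset(0,\bar\tau)$ there are closed convex sets $C$ and $Q$, one of them a linear subspace, such that $(0,0)$ is the only solution of (1.1) and*
$$\mathcal S(C,Q)=E.$$
*The sets can be chosen so that (1.3) and (1.4) are strongly convergent for all admissible parameters. They can also be chosen so that neither is strongly convergent for any admissible parameters.*

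*Proof.* Let $E'$ be $E\cup\{0\}$ or $E$, according to the desired behavior of (1.3) and (1.4). By Theorem 3.1, we must arrange that $(Z_\tau,\varphi)$ has (SC) exactly for $\tau\in E'$. Let $\pi_1,\pi_2$ be the coordinate maps of $Z$.

*Step 1: the parameter.* Choose an orthonormal sequence $(x_n,y_n)$ in $V$ along which $\|Ax_n\|^2$ converges, say to $\alpha_\infty$. The unit sphere of $V$ is connected, so (1.5) provides a unit vector $e_0=(x^0,y^0)\in V$ with
$$\alpha_0:=\|Ax^0\|^2\notin\{0,\alpha_\infty\}.$$
On that sphere, $2\|Ax\|^2=\|Ax\|^2+\|By\|^2\le1/\bar\tau$. Hence
$$1+\sigma(\tau)=\frac{1-\tau\alpha_0}{1-\tau\alpha_\infty}$$
defines a homeomorphism $\sigma$ of $[0,\bar\tau]$ onto a compact subinterval of $J$. Apply Proposition 4.1 to the $G_\delta$ set $G=\sigma(E')$, and define $\psi$ on $\ell^2$ by (2.4). By part (i) of the proposition, there are $\delta_j>0$ such that
$$\delta_j|\xi_j|\le\psi(\xi)\qquad(j\ge1). \tag{4.8}$$

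*Step 2: an embedding of $\ell^2$ in $Z$.* If $\alpha_\infty=0$, pass to a subsequence along which one component of $(x_n,y_n)$ has norm at least $1/\sqrt2$. Delete the other component and normalize. The new vectors are still weakly null, and $Ax_n\to0$, $By_n\to0$. We assume that the first component was kept. In the other case, exchange $(H_1,A,C)$ and $(H_2,B,Q)$ in the construction below; formula (4.10) is unaffected.

Since $A$ has rank at least two, there is a nonzero $r\in\operatorname{ran}A$ orthogonal to $Ax^0=By^0$. Put $h=A^*r$, which is nonzero. Choose unit vectors $e_j=(x^j,y^j)$, $j\ge1$, inductively so that:

- each of the families $(x^j)$, $(y^j)$, $(Ax^j)$, $(By^j)$, indexed by $j\ge0$, is orthogonal;
- all $Ax^j$ and $By^j$ are orthogonal to $r$;
- $\|Le_j\|\le2^{-j}\delta_j$ and $2\bar\tau\,\big|\|Ax^j\|^2-\alpha_\infty\big|\le\eta_j$ for $j\ge1$;
- $\inf_j\|x^j\|>0$, and either $\inf_j\|By^j\|>0$ or $y^j=0$ for all $j\ge1$.

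To see that this is possible, note that at each step the first two conditions ask $x^j$ and $y^j$ to be orthogonal to given finite-dimensional subspaces. Subtract from $x_n$ and $y_n$ their projections onto these subspaces, and normalize the pair. The change tends to zero as $n\to\infty$, so the last two conditions are met by taking $n$ large. The alternatives in the last condition correspond to $\alpha_\infty>0$ and $\alpha_\infty=0$.

Identify $Y=\overline{\operatorname{span}}\{e_j:j\ge0\}$ with $\ell^2$. By (4.8) and $Le_0=0$,
$$\|L\xi\|\le\psi(\xi)\qquad(\xi\in Y). \tag{4.9}$$
Moreover, on $Y$,
$$\|\xi\|_\tau^2=(1-\tau\alpha_\infty)\Big((1+\sigma(\tau))\xi_0^2+\sum_{j\ge1}\beta_j\xi_j^2\Big),\qquad\beta_j=\frac{1-\tau\|Ax^j\|^2}{1-\tau\alpha_\infty}, \tag{4.10}$$
and $|\beta_j-1|\le\eta_j$. By Proposition 4.1 and Lemma 2.3, the pair $((Y,\|\cdot\|_\tau),\psi)$ has (SC) exactly when $\tau\in E'$.

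*Step 3: the sets.* Define
$$C=\{\pi_1\xi+th:\ \xi\in Y,\ t\ge\psi(\xi)\},\qquad Q=\overline{\operatorname{span}}\{y^j:j\ge0\}.$$
The map $\pi_1$ is bounded below on $Y$, and $h\perp\pi_1Y$. Thus $C$ is the image of the epigraph of $\psi$ under an isomorphic embedding, so it is closed and convex. It contains $0$. By Step 2, $B$ is bounded below on $Q$.

For $\xi\in Y$ we have $\xi+(\psi(\xi)h,0)\in\Omega$. With (4.9), this gives $\varphi\lesssim\psi$ on $Y$.

Conversely, let $z\in Z$ and write $z'=P_\Omega z=(\pi_1\xi+th,y)$. Then $\|Lz'\|\lesssim\varphi(z)$ and $\langle Lz',r\rangle=t\|h\|^2$. Hence
$$\psi(\xi)\le t\lesssim\varphi(z).$$
Furthermore, $\pi_2\xi-y\in Q$ and
$$B(\pi_2\xi-y)=Lz'-L\xi-tAh.$$
By (4.9), it follows that $\|\pi_2\xi-y\|\lesssim\varphi(z)$, and therefore $\|z-\xi\|\lesssim\varphi(z)$. This proves $d_Y\lesssim\varphi$. For $z\in Y$ it also gives
$$\psi(z)\le\psi(\xi)+\|z-\xi\|\lesssim\varphi(z).$$

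Thus $\Gamma=\{0\}$, and $\varphi|_Y$ is comparable to $\psi$. By Lemma 2.2 and Step 2, $(Z_\tau,\varphi)$ has (SC) exactly when $\tau\in E'$. □

**Corollary 4.1.** *Let $H_1$ and $H_2$ be separable, let $A$ and $B$ have rank at least two, and let $\operatorname{ran}A+\operatorname{ran}B$ be closed. If (1.5) holds, the sets $\mathcal S(C,Q)$ are exactly the $G_\delta$ subsets of $(0,\bar\tau)$. If (1.5) fails, each of them is empty or equal to $(0,\bar\tau)$. When $B=I$ and $\dim H_1=\infty$, the second case occurs exactly when $A$ is a scalar multiple of an isometry.*

*Proof.* Combine Theorems 3.1, 3.2 and 4.1. For $B=I$, the space $V$ is the graph of $A$. The ratio $\|Ax\|^2/(\|x\|^2+\|Ax\|^2)$ is constant exactly when $\|Ax\|/\|x\|$ is constant. □

**Example 4.1.** Let $H_1=H_2=\ell^2$ and $H_3=\mathbb R^2$, and let $A=B$ select the first two coordinates. Then $\bar\tau=1$ and (1.5) holds. For suitable $C$ and $Q$, algorithm (1.2) is strongly convergent only for $\tau=\frac12$, while no choice of $\gamma,\rho,\mu$ makes (1.4) strongly convergent. For other sets, (1.4) is always strongly convergent and (1.2) never is. The irrational numbers in $(0,1)$ occur as $\mathcal S(C,Q)$. The rational numbers do not, since by Baire's theorem they do not form a $G_\delta$ set.

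**Remark 4.1.** The case $H_3=\mathbb R$ of Theorem 3.2 shows that the rank assumption cannot simply be deleted from Theorem 4.1. We have not classified all pairs in which one operator has rank one, nor the pairs for which (1.5) fails and the range of $L$ is not closed.
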